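\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\op}{o_{\mathrm{p}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A pathwise proof of the allocation-length relation\\
for conformal prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The length of a two-sided conformal prediction interval depends on how
miscoverage is shared between its tails. For regularly varying tails,
\citet{wang2026} showed that normalized length converges to
\(g_\gamma(c)=c^{-\xi}+\gamma(1-c)^{-\xi}\), where \(c\) is the upper share,
and that minimizing fitted width attains the smallest possible limit. We give
a short proof of both statements. After a classical exponential coupling, the
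strong law of large numbers is the only limit theorem needed. One
factorization then treats interior and boundary allocations together,
including the allocation that calibrates on the sample minimum. Random and
empirically selected allocations follow by compactness. The argument requires
no continuity of the response distribution, its length conclusions allow the
allocation to depend on the calibration data, and it replaces a polynomial
lower-tail bound by a necessary and sufficient condition. The de Haan and
finite-rank limits follow by changing one step.
\end{abstract}

\noindent
\textbf{Keywords:} Conformal prediction; Coupling; Order statistic; Regular
variation; Strong law of large numbers; Tail allocation.

\section{Introduction}
\label{sec:introduction}

A two-sided prediction interval can fail in two directions, so its miscoverage
level \(\alpha\) has to be shared between them. Split conformal prediction
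gives finite-sample coverage for any division chosen without the calibration
data \citep{vovk2005,romano2019,cuonzo2026}. The division does affect length.
\citet{wang2026} determined this effect for tails of index \(\xi\) as
\(\alpha\to0\). When the upper tail receives \(c\alpha\), length divided by the
\((1-\alpha)\)-quantile tends to
\[
g_\gamma(c)=c^{-\xi}+\gamma(1-c)^{-\xi},
\]
where \(\gamma\) measures the lower tail against the upper tail. No
calibration-independent rule does better than the minimum of \(g_\gamma\), and
the rule that minimizes fitted width attains it. These are Theorems 1 and 2 of
that paper, joined into one main theorem in a later version. We give a short
proof of both.

At a fixed coverage level, length asymptotics are available for shortest sample
intervals \citep{grubel1988} and for asymmetric split conformal intervals
\citep{das2026}. For the relation above, the only proof known to us is the
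original one. As outlined in Sections 3.1 and 3.2 of \citet{wang2026}, it
begins with consistency of intermediate order statistics. Consistency is
unavailable when the lower endpoint is calibrated on the sample minimum, and
this case, identified there as the main difficulty, receives a separate uniform
bound. Data-dependent allocations then require an upgrade to uniform
convergence on interior intervals, and the exclusion of strips near the edges,
organized differently for \(\gamma=0\) and \(\gamma>0\). Can one argument cover
all ranks and all allocations?

Two observations give such an argument. First, the ordered samples can be
realized so that the \(j\)th most extreme of \(N\) observations lies at tail
probability \(\Gamma_j/S_N\), where \(S_N\sim N\) and the random walk
\(\Gamma_j\) does not depend on \(N\). The sequence \(\Gamma_j/j\) tends to one,
which handles large ranks. Being positive and convergent to one, it is also
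bounded away from zero and infinity, which handles small ranks. Second, the
event on which this happens does not involve the allocation. On that event a
data-dependent allocation is just a sequence of numbers in \([0,1]\), and it has
convergent subsequences.

The tools are classical. The exponential representation of uniform spacings is
reviewed by \citet{pyke1965}, and the two-ended form used here is that of
\citet{csorgo1986}. \citet{lepage1981} combined the representation with the
strong law and regular variation to study stable limits. Ratio bounds that hold
simultaneously over ranks appear in \citet{wellner1978}, and \citet{fresen2011}
derives simultaneous concentration from the exponential representation. Testing
uniform convergence along convergent sequences is standard
\citep[Section 0.1]{resnick1987}. The limit formulas and the endpoint identity
\eqref{eq:identity} are due to \citet{wang2026}. Our contribution is the shorter
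derivation, together with the weaker hypotheses that it permits. No result of
that paper is assumed.

\section{Allocated intervals and their order statistics}
\label{sec:method}

\subsection{Construction and coverage}
\label{sec:construction}

Take independent fitting and calibration samples, of sizes \(n\) and \(m\), and
a new response \(Y_{\rm new}\), all drawn independently from a distribution
\(F\) on \(\R\). At tail level \(s\), the fitted endpoints are
\(\widehat\ell_s=Y^{\rm fit}_{(\lceil ns\rceil)}\) and
\(\widehat u_s=Y^{\rm fit}_{(\lceil n(1-s)\rceil)}\). Each is moved outward by
the positive part of its calibration score of rank
\(\lceil(m+1)(1-s)\rceil=m+1-h\), where \(h=\lfloor(m+1)s\rfloor\). The scores
are \(Y_i^{\rm cal}-\widehat u_s\) and \(\widehat\ell_s-Y_i^{\rm cal}\). The
first preserves the order of the responses and the second reverses it, so the
calibrated endpoints are
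\begin{equation}
\label{eq:identity}
\widehat U_s=\max\{\widehat u_s,Y^{\rm cal}_{(m+1-h)}\},\qquad
\widehat L_s=\min\{\widehat\ell_s,Y^{\rm cal}_{(h)}\}.
\end{equation}
They are set to \(+\infty\) and \(-\infty\) when \(h=0\), that is, when \(s\) is
below the rank floor \(b_m=1/(m+1)\).

An allocation fraction \(c\) gives the calibrated interval and fitted width
\[
\widehat C_c=[\widehat L_{(1-c)\alpha},\widehat U_{c\alpha}],\qquad
T_n(c)=\widehat u_{c\alpha}-\widehat\ell_{(1-c)\alpha}.
\]
The length \(|\widehat C_c|\) is finite exactly for \(c\) in
\(\mathcal C_m(\alpha)=[b_m/\alpha,1-b_m/\alpha]\). The right end of this domain
gives the rank-floor interval \(\widehat C_{\rm RF}\), with lower and upper
levels \((b_m,\alpha-b_m)\). The empirical rule \(\widehat c\) is the smallest
minimizer of \(T_n\) over a finite nonrandom grid
\(\mathcal G_m\subset\mathcal C_m(\alpha)\). The grid includes both ends of the
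domain, and its mesh tends to zero.

Call a random fraction \(\widetilde c\) calibration-independent if, jointly with
the fitting sample, it is independent of the calibration sample and
\(Y_{\rm new}\). The usual coverage guarantee reads as follows.

\begin{proposition}
\label{prop:validity}
Given the fitting sample and a calibration-independent \(\widetilde c\), the
response \(Y_{\rm new}\) falls above \(\widehat C_{\widetilde c}\) with
probability at most \(\widetilde c\alpha\), and below it with probability at
most \((1-\widetilde c)\alpha\). Coverage is therefore at least \(1-\alpha\).
\end{proposition}

Indeed, \(Y_{\rm new}>\widehat U_s\) implies that fewer than \(h\) calibration
responses are as large as \(Y_{\rm new}\). Among any \(m+1\) numbers, at most
\(h\) have fewer than \(h\) others as large as themselves. Exchangeability bounds
the probability by \(h/(m+1)\le s\). The lower side is symmetric.

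We need two facts about the ranks in \eqref{eq:identity}. Call \(j\) the depth
of an order statistic if it is the \(j\)th largest of its sample, for an upper
endpoint, or the \(j\)th smallest, for a lower endpoint. The depths are
\(\lfloor ns\rfloor+1\) and \(\lceil ns\rceil\) in the fitting sample and \(h\)
in the calibration sample. With \(N\in\{n,m\}\) the size of the sample
concerned, each depth satisfies
\begin{equation}
\label{eq:depth}
|j-Ns|\le1,\qquad j\ge Nb_m\qquad(b_m\le s<1).
\end{equation}
The second inequality holds because fitting depths are at least \(ns\) and
calibration depths are at least one.

\subsection{A two-ended coupling}
\label{sec:coupling}

Let \(q_p=\inf\{y:F(y)\ge p\}\), and define the nonincreasing functions
\(U(s)=q_{1-s}\) and \(D(s)=\max(-q_s,0)\). We use the following standard fact
\citep{pyke1965}: the first \(N\) partial sums of \(N+1\) independent standard
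exponential variables, divided by the total, are jointly distributed as an
ordered uniform sample of size \(N\). Applying \(p\mapsto q_p\) to them gives an
ordered sample from \(F\).

Take two independent sequences \((E_i)\) and \((E_i')\) of independent standard
exponential variables, with partial sums \(\Gamma_j\) and \(\Gamma_j'\). For each
\(N\), put \(r=\lfloor N/2\rfloor\) and apply the fact to the list
\[
E_1',\ldots,E_{N+1-r}',\,E_r,\ldots,E_1,
\]
whose total is \(S_N=\Gamma'_{N+1-r}+\Gamma_r\). The resulting ordered sample
satisfies
\begin{equation}
\label{eq:coupling}
Y_{(N+1-j)}=U(\Gamma_j/S_N),\qquad Y_{(j)}=q_{\Gamma_j'/S_N}
\qquad(1\le j\le N/2).
\end{equation}
Use independent copies of this construction for fitting and calibration. By the
strong law, there is an event \(\Omega_0\) of probability one on which, in both
copies,
\begin{equation}
\label{eq:slln}
(\Gamma_j/j)_j,\quad(\Gamma_j'/j)_j,\quad(N/S_N)_N
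\quad\text{are positive sequences with limit one.}
\end{equation}
In particular, each is bounded away from zero and infinity.

For every \((n,m)\), the coupled ordered samples have the same joint law as the
original ones. Hence a statistic of the ordered samples that converges on
\(\Omega_0\) converges in distribution for the original data, and in probability
if its limit is constant.

\section{Length along sample paths}
\label{sec:theory}

\subsection{The regularly varying limit}
\label{sec:frechet}

Limits are taken along a sequence of triples \((n,m,\alpha)\), whose index we
suppress, such that
\begin{equation}
\label{eq:regime}
\alpha\to0,\qquad n\alpha\to\infty,\qquad m\alpha\to\infty.
\end{equation}
Thus \(b_m=o(\alpha)\). Assume that \(U\) is regularly varying at zero with
index \(-\xi<0\): it is positive near zero, and \(U(ts)/U(s)\to t^{-\xi}\) as
\(s\downarrow0\) for each \(t>0\). Since \(U\) is monotone, this forces
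\(U(s)\to\infty\). With \(0^{-\xi}=\infty\), it also gives, for positive \(p\),
\begin{equation}
\label{eq:rv}
p/\alpha\to t\in[0,\infty)\quad\Longrightarrow\quad
U(p)/U(\alpha)\to t^{-\xi}.
\end{equation}
To check this, fix \(0<t_1<t<t_2\). Eventually
\(U(t_2\alpha)\le U(p)\le U(t_1\alpha)\); divide by \(U(\alpha)\), pass to the
limit, and let \(t_1,t_2\to t\). For \(t=0\), use only the inequality involving
\(t_2\).

For the lower tail, assume one of
\begin{align}
&D(s)/U(s)\to\gamma\in(0,\infty)\quad\text{as }s\downarrow0,
\label{eq:comparable}\\
&D(\eta b_m)=o\{U(\alpha)\}\quad\text{for every fixed }\eta>0,
\label{eq:dominant}
\end{align}
and set \(\gamma=0\) under \eqref{eq:dominant}. Condition \eqref{eq:comparable}
is the comparable-tail branch of \citet{wang2026}. The dominant-upper-tail branch
there assumes \(|q_s|\le A_Ls^{-\xi_L}\) for small \(s\), with
\(0\le\xi_L<\xi\) and \(b_m^{-\xi_L}=o\{U(\alpha)\}\). It implies
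\eqref{eq:dominant}, because eventually
\(D(\eta b_m)\le A_L\eta^{-\xi_L}b_m^{-\xi_L}\).

We read any term multiplied by \(\gamma=0\) as zero. Then \(g_\gamma\) is a
continuous map from \([0,1]\) to \([1,\infty]\).

\begin{theorem}
\label{thm:length}
Let \(c\in\mathcal C_m(\alpha)\) be a deterministic sequence with
\(c\to c_0\in[0,1]\). Then, in probability,
\[
\frac{\widehat U_{c\alpha}}{U(\alpha)}\to c_0^{-\xi},\qquad
\frac{-\widehat L_{(1-c)\alpha}}{U(\alpha)}\to\gamma(1-c_0)^{-\xi},\qquad
\frac{|\widehat C_c|}{U(\alpha)}\to g_\gamma(c_0),
\]
and \(T_n(c)/U(\alpha)\to g_\gamma(c_0)\). Under the coupling, these limits hold
at every outcome in \(\Omega_0\), for all such sequences at once.
\end{theorem}

\begin{proof}
Fix an outcome in \(\Omega_0\) and one of the four order statistics that
determine \(\widehat C_c\). Let \(N\) be its sample size, \(j\) its depth,
\(s\in\{c\alpha,(1-c)\alpha\}\) its level, and \(t=\lim s/\alpha\). Eventually
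\(j\le N\alpha+1\le N/2\), so by \eqref{eq:coupling} the statistic is \(U(p)\)
in the upper tail and \(q_p\) in the lower tail, where
\begin{equation}
\label{eq:factor}
\frac p\alpha=\frac{\Gamma_j}{j}\cdot\frac{N}{S_N}\cdot\frac{j}{N\alpha},
\end{equation}
with \(\Gamma'\) in place of \(\Gamma\) in the lower tail. The third factor tends
to \(t\) by \eqref{eq:depth}, and the second tends to one. The first is bounded,
and it tends to one if \(t>0\), since then \(j\to\infty\). Hence
\(p/\alpha\to t\), and \eqref{eq:rv} gives \(U(p)/U(\alpha)\to t^{-\xi}\).

In the lower tail, \eqref{eq:comparable} gives \(-q_p\sim\gamma U(p)\), because
\(p\to0\). Under \eqref{eq:dominant}, note that the first two factors in
\eqref{eq:factor} are bounded away from zero. Thus
\(p\ge\eta j/N\ge\eta b_m\) for some \(\eta>0\) that depends only on the outcome,
and eventually \(-D(\eta b_m)\le q_p\le q_{1/2}\). In both cases
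\(-q_p/U(\alpha)\to\gamma t^{-\xi}\).

On each side, the fitting and calibration statistics have the same normalized
limit, and so does their maximum or minimum in \eqref{eq:identity}. Adding the
two sides gives the limits of \(|\widehat C_c|\) and \(T_n(c)\).
\end{proof}

This contains all three assertions of Theorem 1 in \citet{wang2026}. Interior
allocations are the case \(0<c_0<1\). The moving boundary is the case
\(\gamma=0\) and \(c=1-b_m/\alpha\), with limit \(g_0(1)=1\). Divergence for
\(\gamma>0\) is the case \(c_0\in\{0,1\}\); fractions outside
\(\mathcal C_m(\alpha)\) already give infinite length.

\subsection{Random allocations and the empirical rule}
\label{sec:adaptive}

On \((0,1)\), the derivative
\(g_\gamma'(c)=\xi\{\gamma(1-c)^{-\xi-1}-c^{-\xi-1}\}\) is negative if
\(\gamma=0\), and otherwise changes sign once, from negative to positive. The
unique minimizer on \([0,1]\) and the minimum are therefore
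\[
c^\ast=\{1+\gamma^{1/(\xi+1)}\}^{-1},\qquad
g_\gamma(c^\ast)=\{1+\gamma^{1/(\xi+1)}\}^{\xi+1}.
\]
It is convenient to take reciprocals, with \(1/\infty=0\) and \(1/0=\infty\),
because \(1/g_\gamma\) is finite and continuous on all of \([0,1]\). Put
\[
\Delta=\sup_{c\in\mathcal C_m(\alpha)}
\left|\frac{U(\alpha)}{|\widehat C_c|}-\frac1{g_\gamma(c)}\right|.
\]
This is a measurable function of the ordered samples, since only finitely many
combinations of depths occur as \(c\) varies.

\begin{theorem}
\label{thm:adaptive}
We have \(\Delta\xrightarrow{\rm p}0\). For every random
\(\widetilde c\in\mathcal C_m(\alpha)\) and every \(\varepsilon>0\),
\[
\pr\left\{\frac{|\widehat C_{\widetilde c}|}{U(\alpha)}
<g_\gamma(c^\ast)-\varepsilon\right\}\to0,
\]
and
\[
\frac{|\widehat C_{\widetilde c}|}{U(\alpha)}\xrightarrow{\rm p}g_\gamma(c^\ast)
\quad\Longleftrightarrow\quad
\widetilde c\xrightarrow{\rm p}c^\ast.
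\]
The empirical rule satisfies \(\widehat c\xrightarrow{\rm p}c^\ast\), and hence
\(|\widehat C_{\widehat c}|/U(\alpha)\xrightarrow{\rm p}g_\gamma(c^\ast)\).
\end{theorem}

\begin{proof}
Fix an outcome in \(\Omega_0\). Theorem \ref{thm:length} applies along any
subsequence of the triples \((n,m,\alpha)\). If \(\Delta\not\to0\), compactness
gives a subsequence and fractions \(c\to c_0\) at which the difference in
\(\Delta\) stays away from zero. This is impossible, since both of its terms tend
to \(1/g_\gamma(c_0)\). Next, because \(b_m/\alpha\) and the mesh tend to zero,
there are grid points \(c^\circ\to c^\ast\). Along any subsequence on which
\(\widehat c\) has a limit \(c_0\),
\[
g_\gamma(c_0)=\lim\frac{T_n(\widehat c)}{U(\alpha)}
\le\lim\frac{T_n(c^\circ)}{U(\alpha)}=g_\gamma(c^\ast),
\]
so \(c_0=c^\ast\). Thus \(\Delta\to0\) and \(\widehat c\to c^\ast\) on
\(\Omega_0\), and therefore in probability for the original data.

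On the original probability space we now have, for any \(\widetilde c\),
\[
U(\alpha)/|\widehat C_{\widetilde c}|=1/g_\gamma(\widetilde c)+\op(1).
\]
The inequality \(1/g_\gamma\le1/g_\gamma(c^\ast)\) gives the probability bound.
The equivalence holds because \(1/g_\gamma\) is continuous and, by compactness,
stays a fixed distance below its maximum outside each neighborhood of
\(c^\ast\).
\end{proof}

Together with Proposition \ref{prop:validity}, this proves Theorem 2 of
\citet{wang2026} and completes the proof of the main result. Calibration
independence was used only for coverage.

\subsection{Necessity of the lower-tail condition}
\label{sec:necessity}

The short treatment of the rank floor loses nothing: the condition it uses cannot
be weakened.

\begin{proposition}
\label{prop:necessity}
Assume \eqref{eq:regime} and that \(U\) is regularly varying with index
\(-\xi<0\). Then \(|\widehat C_{\rm RF}|/U(\alpha)\xrightarrow{\rm p}1\) if and
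only if \eqref{eq:dominant} holds.
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem \ref{thm:length}. The upper-endpoint limit in that
theorem used no lower-tail condition, so the stated convergence implies
\(\widehat L_{b_m}/U(\alpha)\xrightarrow{\rm p}0\). Suppose that
\(D(\eta b_m)\ge\varepsilon U(\alpha)\) along a subsequence, for some
\(\eta,\varepsilon>0\). Along it,
\[
\pr\{\widehat L_{b_m}\le-\varepsilon U(\alpha)\}
\ge\pr\{Y^{\rm cal}_{(1)}\le q_{\eta b_m}\}
\ge1-(1-\eta b_m)^m\to1-e^{-\eta}>0,
\]
a contradiction.
\end{proof}

\subsection{De Haan tails and bounded ranks}
\label{sec:other}

The limit laws in Theorems 3 and 4 of \citet{wang2026} come from the same
calculation. The first changes \eqref{eq:rv}, and the second changes the limit in
\eqref{eq:factor}.

\begin{proposition}
\label{prop:other}
Let \(c\to c_0\) be deterministic.

{\rm(a)} Assume \eqref{eq:regime} and \(c_0\in(0,1]\). In place of the tail
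conditions of Section \ref{sec:frechet}, suppose that, for a positive function
\(a\), \(\{U(ts)-U(s)\}/a(1/s)\to\log(1/t)\) as \(s\downarrow0\) for each
\(t>0\), and that \(\widehat L_{(1-c)\alpha}=\op\{a(1/\alpha)\}\). Then
\[
\{|\widehat C_c|-U(\alpha)\}/a(1/\alpha)\xrightarrow{\rm p}\log(1/c_0).
\]

{\rm(b)} Keep the assumptions of Section \ref{sec:frechet}, except that
\(m\alpha\to\kappa\in(0,\infty)\). Suppose that \(c_0\in(0,1)\) and that the
upper and lower calibration depths eventually equal fixed positive integers
\(h_U\) and \(h_L\). Then
\[
\frac{|\widehat C_c|}{U(\alpha)}\xrightarrow{\rm d}
\max\{c_0^{-\xi},(\kappa/\Gamma_{h_U})^\xi\}
+\gamma\max\{(1-c_0)^{-\xi},(\kappa/\Gamma'_{h_L})^\xi\},
\]
where \(\Gamma_{h_U}\) and \(\Gamma'_{h_L}\) are independent gamma variables with
unit rate and shapes \(h_U\) and \(h_L\).
\end{proposition}

\begin{proof}
Work on \(\Omega_0\). In (a), \eqref{eq:factor} still gives \(p/\alpha\to c_0\)
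for both upper statistics. The inequalities used for \eqref{eq:rv} now give
\(\{U(p)-U(\alpha)\}/a(1/\alpha)\to\log(1/c_0)\). The same limit holds for their
maximum \(\widehat U_{c\alpha}\), and the lower endpoint is negligible in
probability by assumption.

In (b), the fitting statistics behave as before. Since \(m\to\infty\), we have
\(S_m\alpha\to\kappa\), so for the two calibration statistics \(p/\alpha\) tends
to \(\Gamma_{h_U}/\kappa\) and \(\Gamma'_{h_L}/\kappa\). With these values of
\(t\), the proof of Theorem \ref{thm:length} gives the normalized limits
\(t^{-\xi}\) for \(U(p)\) and \(\gamma t^{-\xi}\) for \(-q_p\). Insert them in
\eqref{eq:identity}. The two walks are independent by construction.
\end{proof}

Table \ref{tab:comparison} shows what replaces each step of the original
argument. The comparison is with the outline in the main text of
\citet{wang2026}; we have not examined the supplementary proofs.

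\begin{table}[!ht]
\caption{Steps of the original argument and their replacements.}
\label{tab:comparison}
\centering
\begin{tabular}{>{\raggedright\arraybackslash}p{0.48\textwidth}
>{\raggedright\arraybackslash}p{0.42\textwidth}}
\toprule
Original step & Pathwise argument \\
\midrule
Consistency of intermediate order statistics
& \(\Gamma_j/j\to1\) \\
\addlinespace
Separate uniform bound at the rank floor
& The same sequence is bounded away from zero \\
\addlinespace
Upgrade to uniformity on interior intervals, then exclusion of edge strips in
each branch
& One compactness argument on \([0,1]\) for both branches \\
\addlinespace
Poisson tail processes and their asymptotic independence
& The same two walks at fixed \(j\) \\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

The allocation-length relation rests on one probabilistic statement,
\eqref{eq:slln}, and one analytic statement, \eqref{eq:rv}. The first holds on an
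event that involves neither the ranks nor the allocation, which is why boundary
and data-dependent allocations need no estimates of their own. The second uses
only monotonicity and the definition of regular variation. Continuity of \(F\)
and the relative sizes of \(n\) and \(m\) play no role.

The almost sure limits belong to the coupling. For the original observations the
conclusions hold in probability or in distribution, as in \citet{wang2026}, and
the argument supplies no rates. It also concerns scalar responses. Passing to
covariates requires accuracy of the estimated conditional quantiles, which is a
separate question.

\begin{thebibliography}{99}

\bibitem[Cs\"org\H{o} et~al.(1986)]{csorgo1986}
M.~Cs\"org\H{o}, S.~Cs\"org\H{o}, L.~Horv\'ath, and D.~M. Mason.
Weighted empirical and quantile processes.
\emph{Annals of Probability}, 14:31--85, 1986.

\bibitem[Cuonzo and Deliu(2026)]{cuonzo2026}
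S.~Cuonzo and N.~Deliu.
Conformal prediction intervals with tail-specific guarantees.
arXiv:2606.18199, 2026.

\bibitem[Das et~al.(2026)]{das2026}
S.~Das, B.~Yaghooti, T.~A. Kuffner, and S.~N. Lahiri.
On optimal data splitting for split conformal prediction.
arXiv:2606.31600, 2026.

\bibitem[Fresen(2011)]{fresen2011}
D.~Fresen.
Simultaneous concentration of order statistics.
arXiv:1102.1128, 2011.

\bibitem[Gr\"ubel(1988)]{grubel1988}
R.~Gr\"ubel.
The length of the shorth.
\emph{Annals of Statistics}, 16:619--628, 1988.

\bibitem[LePage et~al.(1981)]{lepage1981}
R.~LePage, M.~Woodroofe, and J.~Zinn.
Convergence to a stable distribution via order statistics.
\emph{Annals of Probability}, 9:624--632, 1981.

\bibitem[Pyke(1965)]{pyke1965}
R.~Pyke.
Spacings (with discussion).
\emph{Journal of the Royal Statistical Society, Series B}, 27:395--449, 1965.

\bibitem[Resnick(1987)]{resnick1987}
S.~I. Resnick.
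\emph{Extreme Values, Regular Variation, and Point Processes}.
Springer, New York, 1987.

\bibitem[Romano et~al.(2019)]{romano2019}
Y.~Romano, E.~Patterson, and E.~J. Cand\`es.
Conformalized quantile regression.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, New York, 2005.

\bibitem[Wang(2026)]{wang2026}
T.~Wang.
Geometry of tail allocation in conformal prediction intervals.
arXiv:2604.25202, 2026.
Section and theorem numbers refer to the version with this title. In the later
version, \emph{Asymptotic length of conformal prediction intervals under
different tail allocations}, Theorems 1 and 2 become Theorem 1(a) and (b).

\bibitem[Wellner(1978)]{wellner1978}
J.~A. Wellner.
Limit theorems for the ratio of the empirical distribution function to the true
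distribution function.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
45:73--88, 1978.

\end{thebibliography}

\end{document}
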